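\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\pr}{\mathsf{price}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\rem}{\mathsf{rem}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\sk}{\mathsf{skew}}
\newcommand{\I}{\mathcal I}

\title{Auditing Exchanges with Inaccurate Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verified checkers for continuous double auctions replay the order book, so they need the exact sequence in which the exchange processed its instructions. We show how to audit an exchange when the timestamps are coarse or inaccurate. The \emph{skew} of a log is the least $D$ such that price-time matching produces the reported trades from some sequence in which no instruction overtakes one stamped more than $D$ ticks earlier.

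Consider $n$ buy, sell, and delete instructions, with the trades listed in their order of execution. We decide whether the skew is at most $D$ in time $2^{O(D)}n\log n$, however many instructions share a tick. We approximate the skew within $1+\varepsilon$ in time $2^{O(1/\varepsilon)}n\log n\log\log T$, where $T$ bounds the timestamps. The exact problem is NP-complete, and under the Exponential Time Hypothesis both exponents are optimal up to constant factors. If the trades are instead reported as an unordered set, approximating the skew within $n^{1/2-\delta}$ is NP-hard for every fixed $0<\delta<1/2$.
\end{abstract}

\section{Introduction}

Most electronic exchanges match their traders by a continuous double auction, and regulators need to tell from the logs whether an exchange followed the rules. Garg and Sarswat~\cite{GS22} put this task on a formal footing. They proved that \texttt{positive bid-ask spread}, \texttt{price-time priority}, and \texttt{conservation} leave only one possible output for each sequence of instructions. A checker can therefore run a verified matching program on that sequence and compare the result with the reported trades.

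This method depends on knowing the sequence. An auditor who uses the exchange's own sequence numbers cannot notice that a favored trader was moved ahead in the queue before the numbers were assigned. An auditor who uses independent timestamps, taken by brokers or at network gateways, knows the sequence only approximately~\cite{libra,HGP26}. Replay is then of little use, since two instructions recorded a microsecond apart in the wrong order can make an honest exchange fail the test. The sequencing of simultaneous orders is explicitly set aside in~\cite{GS22}. Yet the one anomaly reported there in real data concerns sequencing: a deletion had been logged ahead of the order it referred to.

In this work, we build a checker that does not need the sequence of instructions. It decides whether \emph{some} sequence compatible with the accuracy of the clocks explains the trades, and it measures how much overtaking any explanation must involve. The number of candidate sequences is factorial in the size of a burst of orders, and a choice made within a burst can affect trades hours later. Even so, for any fixed tolerance in ticks, our checker takes $O(n\log n)$ time, as replay does~\cite{GS24}. It requires the trades to be listed in the order in which they happened, as they are in the trade books of~\cite{GS22}. We prove that the problem is inapproximable without this requirement.

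\subsection{Overview of the auditing problem}

The auditor receives an order book, which holds timestamped buy, sell, and delete instructions, and a trade book, which lists transactions. A transaction names a bid, an ask, and a quantity. It carries no timestamp and does not say which of its two orders arrived first.

An \emph{explanation} is a sequence of the instructions on which the auction outputs exactly the trade book. Its \emph{skew} is the largest amount by which an instruction's timestamp exceeds that of an instruction processed after it. The skew of the log is the least skew of an explanation. If every timestamp is within $D/2$ of the true processing time, then an honest exchange produces a log of skew at most $D$.

For example, let two unit bids be stamped $10$ and $11$. Let a unit ask that is tradable with both be stamped $50$, and suppose the only reported trade is between the ask and the second bid. If the bids have equal prices, the skew is $1$, which clock error may well account for. If the first bid has the higher price, the ask must have overtaken it, and the skew is $40$. Replay reports the same mismatch in both cases.

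\subsection{Results}

Our results concern the three primitive instructions of~\cite{GS22}. The algorithms allow arbitrary prices and quantities, partial fills, and deletions.

\begin{itemize}
\item Path characterization. In Theorem~\ref{thm:path} we reduce the search for an explanation to a path problem on a two-dimensional grid. A grid point records only the time and the number of transactions executed. Both the resident orders and their queue positions can be chosen canonically from these two numbers.

\item Computing the skew. In Theorem~\ref{thm:exact} we decide whether the skew is at most $D$ in time $2^{O(D)}n\log n$. If no order that never trades is deleted within $D$ ticks, then $O(n^2\log n)$ time suffices for every $D$. In Theorem~\ref{thm:approx} we obtain, for all logs, an approximation scheme that runs in near-linear time for each fixed accuracy.

\item Optimality of the exponent. In Theorem~\ref{thm:eth} we show that the exact problem is NP-complete. Under the Exponential Time Hypothesis, neither $2^{o(D)}$ nor $2^{o(1/\varepsilon)}$ is achievable, even with an arbitrary polynomial dependence on $n$.

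\item Unordered trade books. In Theorem~\ref{thm:unordered} we show that, if the order of the transactions is withheld, the skew is NP-hard to approximate within $n^{1/2-\delta}$. This holds without deletions and with quantities at most $2$.
\end{itemize}

Unlike the proofs in~\cite{GS22}, ours have not been machine-checked.

\subsection{Related work}

The checker of~\cite{GS22} takes quadratic time, which was improved to $O(n\log n)$ in~\cite{GS24}. Litchev et al.~\cite{LOS26} verify an engine that reconstructs the resident orders from a market data feed. All three take a totally ordered input. Mavroudis and Melton~\cite{libra} and Haseeb et al.~\cite{HGP26} study how an exchange should sequence orders fairly in the presence of delays and clock errors. We study what an auditor can establish afterwards, a problem for which we know of no earlier algorithm or hardness result.

{\bf Comparison with linearizability monitoring.}
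Our problem is a form of testing linearizability~\cite{HW90}, and the skew is the analogue for auctions of the $\Gamma$ metric of Golab et al.~\cite{GRA14} for storage systems. Gibbons and Korach~\cite{GK97} showed that testing linearizability is NP-complete for registers, and efficiently solvable when the written values are distinct. Efficient tests under the same restriction are now known for queues and stacks~\cite{AGJ25,LM25} and for priority queues~\cite{LM25}. These tests need no ordered list of outputs. They rely on the fact that removing all operations on one value preserves legality. An auction lacks this property, because an order can consume others on arrival and then become resident itself. The unrestricted algorithms of Lee and Mathur~\cite{LM26} for these data types are exponential in the number of concurrent operations, which for us would be the size of a burst.

We borrow two ideas. Tracking the period in which an item must be present comes from~\cite{GK97,LM25}. Searching a grid for a monotone path comes from the algorithm of Alt and Godau~\cite{AG95} for the Fr\'echet distance.

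\subsection{Organization of the rest of the paper}

Section~\ref{sec:prelim} has the definitions. Sections~\ref{sec:priority}--\ref{sec:algo} develop the algorithms, and Sections~\ref{sec:eth} and~\ref{sec:unordered} prove the lower bounds. Section~\ref{sec:checker} describes the resulting checker, and Section~\ref{sec:conclusions} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Running times count arithmetic operations and comparisons at unit cost.

\subsection{Orders and logs}

An {\bf order} is a bid or an ask with a unique id, an integer price, and a positive integer quantity. A bid $b$ and an ask $a$ are {\bf tradable} if $\pr(b)\ge\pr(a)$. A set of orders is {\bf matchable} if it contains a tradable pair. A {\bf level} consists of all orders with a given side and price.

An {\bf order book} $\I$ is a set of $n$ instructions. For each order $o$ it has one buy or sell instruction, also denoted $o$, and at most one delete instruction, denoted $\bar o$. Each instruction $i$ has a {\bf stamp} $t(i)\in\mathbb N$, and stamps may coincide. A {\bf trade book} is a list $M=(m_1,\dots,m_K)$ of transactions, each consisting of a bid of $\I$, an ask of $\I$, and a positive quantity. A {\bf log} is a pair $(\I,M)$.

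An order is {\bf traded} if it occurs in $M$, and {\bf idle} otherwise. We write $\first(o)$ and $\last(o)$ for the indices of its first and last transactions. For an idle order, $\first(o)=\infty$ and $\last(o)=0$. We write $\rem_k(o)$ for the quantity of $o$ minus the quantity it trades in $m_1,\dots,m_k$.

\subsection{Process and explanations}

The matching process keeps a set of resident orders, initially empty. On each side they are ranked by price, with higher bids and lower asks first, and within a level by arrival. An incoming order trades with the top-ranked opposite order for as long as the two are tradable and it has quantity left. Each transaction is for the smaller of the two remaining quantities. Exhausted orders leave, and any remainder of the incoming order becomes resident. The instruction $\bar o$ removes $o$ if it is resident.

The resident orders are never matchable; this is \texttt{positive bid-ask spread}. By~\cite[Theorems 2 and 3]{GS22}, every process with the three properties trades the same quantities between the same pairs at each step as this one.

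A {\bf sequencing} is a linear order $\pi$ on $\I$ in which each $\bar o$ comes after $o$. It is an {\bf explanation} if the process, run on $\pi$, outputs the list $M$. We define
\[
\sk(\pi)=\max\{t(i)-t(j) : i=j \text{ or } i \text{ precedes } j\}.
\]
The skew $\sk(\I,M)$ of the log is the minimum over all explanations, and is $\infty$ if there is none.

We call $M$ {\bf consistent} if the orders $b,a$ of each $m_k$ are tradable and its quantity is $\min\{\rem_{k-1}(b),\rem_{k-1}(a)\}$. This is necessary for an explanation and is checked in one pass, so our algorithms assume it. Each transaction then exhausts an order. Hence $K\le n$, and no pair trades twice.

\subsection{Schedules}

Suppose each instruction $i$ has a nonempty integer {\bf window} $[l(i),r(i)]$. If an order $o$ has no delete instruction, we set $l(\bar o)=r(\bar o)=\infty$. A {\bf schedule} is a sequencing together with an integer {\bf slot} for each instruction. The slot must lie in the window, and slots must not decrease along the sequencing. A schedule is {\bf valid} if its sequencing is an explanation.

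A {\bf moment of slot $u$} is a cut of the sequencing with only slots at most $u$ before it and only slots at least $u$ after it. Every slot has a moment, even if no instruction is assigned to it.

Taking running maxima of $l$ as the slots gives the following.

\begin{proposition}\label{prop:windows}
A sequencing extends to a schedule if and only if $l(i)\le r(j)$ whenever $i$ precedes $j$. In particular, $\sk(\I,M)\le D$ if and only if there is a valid schedule for the windows $[t(i),t(i)+D]$.
\end{proposition}

\section{Canonical priority}\label{sec:priority}

Queue positions let an early choice in the sequencing affect much later trades. In this section, we show that they can all be fixed in advance. Here and in Section~\ref{sec:path} the windows are arbitrary.

\begin{lemma}\label{lem:fifo}
Let $y,z$ be traded orders on one level with $\first(y)<\first(z)$. In every explanation, $y$ arrives before $z$.
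\end{lemma}

\begin{proof}
Suppose $z$ arrives first. It trades only after $m_{\first(y)}$, so it is resident when that transaction is executed. If $y$ is resident too, then $y$ trades while $z$ outranks it. If $y$ is the incoming order, then its resident counterpart is tradable with $z$. Both are impossible.
\end{proof}

For each traded order $y$, we now raise $l(y)$ to the maximum of $l(z)$ over the traded orders $z$ on its level with $\first(z)\le\first(y)$. By Lemma~\ref{lem:fifo}, this loses no valid schedule. If a window becomes empty, there is no valid schedule, so we assume that none does. Define
\[
\key(o)=\begin{cases}(l(o),\,0,\,\first(o))&\text{if $o$ is traded,}\\ (r(o),\,1,\,\id(o))&\text{if $o$ is idle,}\end{cases}
\]
and compare keys lexicographically. The keys of the traded orders on a level increase with $\first$. The {\bf canonical ranking} ranks orders by price and then by increasing key. The {\bf canonical process} is the matching process with this ranking.

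\begin{lemma}[Canonical priority]\label{lem:canonical}
\leavevmode
\begin{enumerate}
\item[(a)] In a valid schedule, a traded order arrives after every order on its level that has a smaller key.
\item[(b)] Suppose the canonical process outputs $M$ on a schedule in which each idle order $z$ either has slot $r(z)$ or is immediately followed by $\bar z$. Then a valid schedule can be computed from it in $O(n\log n)$ time.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $y$ be traded and let $z$ be on its level with $\key(z)<\key(y)$. If $z$ is traded, Lemma~\ref{lem:fifo} applies. If $z$ is idle, then $r(z)<l(y)$.

For (b), consider the run of the canonical process. Call a traded order $y$ \emph{settled} if, when $m_{\first(y)}$ is executed, no order on its level that arrived before $y$ is resident. Suppose all traded orders are settled. Whenever a resident order trades, it is then the earliest resident order on its level, since an order that has left never returns. The ordinary process therefore makes the same choices, and the schedule is valid.

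We settle the traded orders in increasing order of $\first$. Let $y$ be unsettled, and let $z$ be the earliest order on its level that is resident when $m_{\first(y)}$ is executed. By \texttt{positive bid-ask spread}, $y$ is not the incoming order of this transaction. So $y$ is chosen ahead of $z$, and $\key(y)<\key(z)$. Thus $\first(z)>\first(y)$, and $z$ rests without trading from its arrival until $m_{\first(y)}$. Move $y$ to the position immediately before $z$, and give it the slot of $z$.

\emph{The window of $y$ is respected.} Its slot has not increased. If $z$ is traded, the new slot is at least $l(z)\ge l(y)$. If $z$ is idle, it was not deleted immediately, so the new slot is $r(z)\ge l(y)$. The hypothesis on idle orders is also preserved.

\emph{The canonical output is unchanged.} Since $z$ did not trade on arrival, neither does $y$ in its new position. Consider an opposite order that is tradable with $y$ and arrives between the new and old positions of $y$. In the old run it was exhausted before reaching $z$. Each of its counterparts either has a better price than $y$, or lies on the level of $y$ and has a smaller value of $\first$. All of them outrank $y$, so this order makes the same trades in the new run. From the old position of $y$ onwards, the two runs have the same resident orders.

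\emph{Orders treated earlier stay settled.} Such an order $y'$ could become unsettled only if it is on the level of $y$ and $y$ has moved ahead of it. But then $z$ also arrives before $y'$, and $z$ is resident at $m_{\first(y')}$. So $y'$ was not settled before the move.

The order $y$ is now settled. Finally, the other orders on its level that are resident at $m_{\first(y)}$ have larger keys, so none of them has been moved yet. All the orders $z$ can therefore be read off from one run on the original schedule, and each move takes constant time in a linked list.
\end{proof}

\section{Path characterization}\label{sec:path}

Let $u_0$ be the smallest left endpoint of the window of an instruction, and let $u_1$ be one more than the largest right endpoint. The {\bf audit graph} has a vertex $(u,k)$ for all $u_0\le u\le u_1$ and $0\le k\le K$. This vertex stands for a moment of slot $u$ at which $k$ transactions have been executed. At $(u,k)$, an order $o$ is
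\begin{itemize}
\item {\bf due} if $r(o)<u$ or $\first(o)\le k$;
\item {\bf removable} if $\last(o)\le k$ and $l(\bar o)\le u$.
\end{itemize}
Let $F(u,k)$ be the set of orders that are due, are not removable, and have $\rem_k(o)>0$. Define $F^+(u,k)$ in the same way, with $r(o)\le u$ in place of $r(o)<u$.

There is a {\bf clock edge} from $(u,k)$ to $(u+1,k)$ if $F^+(u,k)$ is not matchable.

Next, let $x$ be an order with $\first(x)=k+1$ that occurs in each of $m_{k+1},\dots,m_{k+j}$, where $j\ge1$. Let $y_1,\dots,y_j$ be its counterparts, and put $G=F(u,k)\cup\{y_1,\dots,y_j\}$. There is a {\bf trade edge} from $(u,k)$ to $(u,k+j)$, labeled $x$, if the following hold.
\begin{enumerate}
\item[(E1)] $u\le r(x)$, and $l(o)\le u\le r(\bar o)$ for each $o\in\{x,y_1,\dots,y_j\}$.
\item[(E2)] $G$ is not matchable.
\item[(E3)] The canonical ranking of the side of $G$ opposite to $x$ begins with $y_1,\dots,y_j$.
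\item[(E4)] Either $\rem_{k+j}(x)=0$, or $x$ is tradable with no order in $G\setminus\{y_1,\dots,y_j\}$.
\end{enumerate}

An idle order $z$ is {\bf fleeting} if $l(\bar z)\le r(z)$. Fleeting orders belong to no set $F$ or $F^+$, so they need a separate condition. The {\bf span} of a fleeting order $z$ is the intersection of the windows of $z$ and $\bar z$. A vertex $(u,k)$ {\bf serves} $z$ if $u$ lies in its span and $z$ is tradable with no order in $F(u,k)$.

\begin{theorem}\label{thm:path}
A valid schedule exists if and only if the audit graph has a path from $(u_0,0)$ to $(u_1,K)$ on which every fleeting order is served by some vertex.
\end{theorem}

\begin{proof}
{\bf From a schedule to a path.} Fix a valid schedule, and consider a moment of slot $u$ with $k$ transactions executed. Every due order has arrived. An order that is not removable has not been deleted, because either it trades later or its deletion has a later slot. So all orders in $F(u,k)$ are resident. At the last moment of slot $u$ the same holds for $F^+(u,k)$, and \texttt{positive bid-ask spread} gives the clock edge.

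Suppose an order $x$ arrives in slot $u$ and generates $m_{k+1},\dots,m_{k+j}$. All orders in $G$ are resident just before this, which gives (E2) and (E4). The participants have arrived and have not been deleted, which gives (E1). If $z\in G$ outranks $y_i$ canonically, then by Lemma~\ref{lem:canonical}(a) it also outranks $y_i$ in the actual run. Hence $z\in\{y_1,\dots,y_{i-1}\}$, which gives (E3).

The moments of the schedule thus trace a path. Let $z$ be fleeting, and let $u$ be the larger of $l(\bar z)$ and the slot of $z$. Then $u$ lies in the span of $z$, and $z$ is resident at some moment of slot $u$. The vertex of that moment serves $z$.

{\bf From a path to a schedule.} We follow the path and submit instructions to the canonical process. We maintain the following at each vertex $(u,k)$. All slots used so far are at most $u$, and the output is $m_1,\dots,m_k$. Among the orders that are not fleeting, we have submitted exactly the due ones, and we have submitted the deletions of exactly those that are due and removable. Each fleeting order submitted so far has been deleted. The resident orders are therefore $F(u,k)$, with quantities $\rem_k$. This holds at $(u_0,0)$, where nothing is due.

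At a vertex $(u,k)$, take each fleeting order $z$ that is served for the first time, and submit $z$ and then $\bar z$ in slot $u$. This causes no trade.

On a clock edge, submit in slot $u$ the orders that become due and are not fleeting. Each has $r(o)=u$. It is either traded with $\first(o)>k$, or idle with $l(\bar o)>u$. So it is not removable at $(u,k)$ and belongs to $F^+(u,k)$, and no trade occurs. Then submit in slot $u+1$ the deletions that the invariant newly requires. Their orders were not removable at $(u,k)$, so these deletions have $l(\bar o)=u+1$.

On a trade edge, we use slot $u$ throughout. The orders $y_i$ that are due already belong to $F(u,k)$. Submit the others; their windows contain $u$, by (E1) and because they are not due. By (E2) they cause no trade, and the resident orders are now $G$. Submit $x$, which by (E1) is not due and has $u$ in its window. By (E3), (E4), and consistency, it generates exactly $m_{k+1},\dots,m_{k+j}$. Then submit the deletions of the participants that have become removable, as (E1) permits. No other order changes its status.

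At $(u_1,K)$, every instruction has been submitted. Each idle order $z$ was either deleted immediately or given slot $r(z)$. Lemma~\ref{lem:canonical}(b) now gives a valid schedule.
\end{proof}

\section{Computing the skew}\label{sec:algo}

\begin{theorem}\label{thm:exact}
Given a log and an integer $D\ge0$, one can find an explanation of skew at most $D$, or report that none exists, in time $2^{O(D)}n\log n$. If $t(\bar z)>t(z)+D$ for every idle order $z$ that has a delete instruction, this can also be done in time $O(n^2\log n)$.
\end{theorem}

We apply Theorem~\ref{thm:path} to the windows $[t(i),t(i)+D]$, and reject at once if a span is empty. The endpoints of a span then differ by at most $D$. A single slot may lie in $\Omega(n)$ spans, so we cannot afford to remember which fleeting orders have been served. We first show that $O(D)$ bits suffice.

Consider a path from $(u_0,0)$ to $(u,k)$. A fleeting order is {\bf pending} if its span starts at or before $u$ and the path has not served it. The path is {\bf viable} if no pending span ends before $u$. Its {\bf ask profile} is the function
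\[
f(v)=\min\{\pr(z): z \text{ is a pending ask whose span ends at or before } v\},\qquad u\le v\le u+D,
\]
where $\min\emptyset=\infty$. The {\bf bid profile} is defined symmetrically, using maxima.

\begin{lemma}\label{lem:profiles}
The viable paths that end in a given slot have at most $4^{D+1}$ distinct ask profiles, and at most $4^{D+1}$ distinct bid profiles.
\end{lemma}

\begin{proof}
Fix a viable path that ends in slot $u$. For $u\le v\le u+D$, consider the pending asks whose spans end at or before $v$. Let $a(v)$ be the earliest start of these spans, or $u+1$ if there are none. Then $a$ is a nonincreasing map from $\{u,\dots,u+D\}$ to $\{u-D,\dots,u+1\}$. There are $\binom{2D+2}{D+1}\le4^{D+1}$ such maps, so it suffices to show that $a$ determines $f$.

Let $Z_v$ be the set of \emph{all} fleeting asks whose spans start in $[a(v),u]$ and end in $[u,v]$. It contains every order counted in $f(v)$, and it is empty when $a(v)=u+1$. Otherwise, let $z_0\in Z_v$ be a pending ask whose span starts at $a(v)$, and let $z$ be a cheapest ask in $Z_v$. A vertex of the path that serves $z$ has its slot in $[a(v),u]$, and hence in the span of $z_0$. Since $\pr(z_0)\ge\pr(z)$, this vertex would serve $z_0$ too. So $z$ is pending, and $f(v)=\pr(z)$. The proof for bids is symmetric.
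\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
{\bf Size of the graph.} Sort the stamps, and shorten to $D+1$ every longer gap between consecutive ones. This does not change which pairs satisfy $t(i)-t(j)>D$, and it leaves $O((D+1)n)$ slots.

Let $T_k$ be the largest stamp of an order in $m_1,\dots,m_k$, with $T_0=-\infty$ and $T_{K+1}=\infty$. In a valid schedule, $m_k$ is executed when the last of these orders arrives, which happens in a slot in $[T_k,T_k+D]$. The path constructed from the schedule therefore stays in the band
\[
T_k\le u\le T_{k+1}+D,
\]
and we discard all other vertices. By telescoping, $O((D+1)n)$ vertices remain. For a given label $x$, (E1) allows at most $D+1$ slots, and $j$ is at most the number of transactions of $x$. So there are at most $2K(D+1)$ candidate trade edges.

{\bf Finding the edges.} In each slot, the band is an interval of values of $k$. The intervals of $u$ and $u+1$ share the largest $k$ with $T_k\le u$. We can thus visit the whole band in $O((D+1)n)$ unit steps without ever decreasing $u$.

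During this walk, we keep each side of $F$ and of $F^+$ in a balanced search tree with subtree sizes, in canonical order. A step in $k$ affects only the two orders of one transaction. All steps in $u$ together affect each order $O(1)$ times. At each vertex we record the best bid and ask prices of $F$ and test the clock edge. For each of the at most two labels $x$, if $l(x)\le u\le r(x)$, we insert $y_1,y_2,\dots$ in turn, test the trade edge for each $j$, and then undo the insertions. Condition (E3) holds exactly when each $y_i$ outranks the next and $y_j$ has rank $j$. So each test takes $O(\log n)$ time, and the total is $O((D+1)n\log n)$.

{\bf Finding the path.} We search the graph whose states consist of a vertex and the two profiles of a viable path to it. The ask profile is updated as follows, and the bid profile symmetrically.
\begin{itemize}
\item A clock edge out of slot $u$ may be taken only if $f(u)=\infty$. The new value at $v$ is the smaller of $f(\min\{v,u+D\})$ and the least price of a fleeting ask whose span starts at $u+1$ and ends at or before $v$. The latter values are precomputed.
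\item On entering a vertex by either kind of edge, set to $\infty$ each value that exceeds the best bid price of $F$ there, taken to be $-\infty$ if $F$ has no bid.
\end{itemize}
The second rule is correct because all pending spans contain the current slot. If the cheapest ask counted in $f(v)$ is served, then all of them are, and otherwise $f(v)$ is unchanged. The initial profile comes from the spans that start at $u_0$, followed by the second rule. All spans end before $u_1$, so a viable path to $(u_1,K)$ serves every fleeting order.

By Lemma~\ref{lem:profiles}, each vertex has at most $16^{D+1}$ states, and the search takes $2^{O(D)}n$ time. The proof of Theorem~\ref{thm:path} turns a path into an explanation within the claimed time.

{\bf The second bound.} Under the stated hypothesis, no order is fleeting. Replace the window endpoints by their ranks, which is harmless by Proposition~\ref{prop:windows}. The whole audit graph now has $O(n^2)$ vertices and candidate edges. We construct it as above and test reachability.
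\end{proof}

\begin{theorem}\label{thm:approx}
Let $0<\varepsilon\le1$, and let all stamps be at most $T$, where $T\ge4$. In time $2^{O(1/\varepsilon)}n\log n\log\log T$, one can find an explanation of skew at most $(1+\varepsilon)\,\sk(\I,M)$, or report that the log has no explanation.
\end{theorem}

\begin{proof}
Let $E=\lceil4/\varepsilon\rceil$. Write $\sk_h(\pi)$ for the skew of $\pi$ under the rounded stamps $\lfloor t(i)/2^h\rfloor$, and $s_h$ for its minimum over all explanations. The set of explanations does not depend on the stamps. The values $s_h$ do not increase with $h$, and every sequencing satisfies
\begin{equation}\label{eq:round}
|\sk(\pi)-2^h\sk_h(\pi)|<2^h.
\end{equation}
For $h=\lfloor\log_2T\rfloor+1$, all rounded stamps are $0$. One call to Theorem~\ref{thm:exact} therefore decides whether an explanation exists. If one does, binary search finds the least $h$ with $s_h\le E$ in $O(\log\log T)$ calls. Trying $D=0,\dots,E$ then gives an explanation $\pi$ with $\sk_h(\pi)=s_h$.

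If $h=0$, then $\pi$ is optimal. Otherwise $s_{h-1}\ge E+1$, and~\eqref{eq:round} gives $s_0>2^{h-1}E$. Applying~\eqref{eq:round} to $\pi$ and to an optimal explanation,
\[
\sk(\pi)<2^hs_h+2^h<s_0+2^{h+1}<(1+4/E)\,s_0\le(1+\varepsilon)\,s_0.\qedhere
\]
\end{proof}

\section{Optimality of the exponent}\label{sec:eth}

The Exponential Time Hypothesis (ETH)~\cite{IP01} implies that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$ times a polynomial in the length of the formula.

\begin{theorem}\label{thm:eth}
Deciding whether $\sk(\I,M)\le D$, with $D$ part of the input, is NP-complete even when all quantities are at most $2$. Under ETH, it cannot be done in time $2^{o(D)}n^{O(1)}$, and the skew cannot be approximated within $1+\varepsilon$ in time $2^{o(1/\varepsilon)}n^{O(1)}$.
\end{theorem}

We pass through an intermediate problem. An {\bf up-down instance} has positions $1,\dots,L$, with positive integer depths $d_i$ and heights $h_i$, and a set of demands. A solution marks each position \emph{up} or \emph{down} so that all demands are met. A {\bf lower demand} $(p,q,\theta)$, with $\theta\ge1$, requires a down position $i\in[p,q]$ with $d_i\ge\theta$. An {\bf upper demand} $(p,q,\theta)$ requires an up position $i\in[p,q]$ with $h_i\ge\theta$.

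\begin{lemma}\label{lem:updown}
A 3-CNF formula on $N$ variables can be turned in polynomial time into an up-down instance that is solvable exactly when the formula is satisfiable, and in which every demand has $q-p=O(N)$.
\end{lemma}

\begin{proof}
We start with the standard planarization of circuits~\cite{Gol77}. Consider three operations on a row of bits. \emph{Copy} replaces $x$ by $x,x$. \emph{Nand} replaces two neighbors $x,y$ by $\neg(x\wedge y)$. \emph{Assert} removes a bit and requires it to be $1$. With $w=\neg(x\wedge y)$ and $s=x\oplus y$, a constant number of copies and nands performs
\[
(x,y)\to(x,x,y,y)\to(x,w,w,y)\to(s),
\]
and hence also
\[
(x,y)\to(x,x,y,y)\to(x,s,s,y)\to(y,x).
\]
Start from a row holding the $N$ variables. For each clause, copy its variables, swap the copies to the right end, evaluate the clause there, and assert the result. This gives polynomially many rows $R_0,R_1,\dots$ of length $N+O(1)$, with one operation between consecutive rows.

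Introduce a variable for each entry of each row. Express an unchanged or copied entry $x'=x$ by the clauses $x\vee\neg x'$ and $\neg x\vee x'$. Express a nand $z$ of $x,y$ by $x\vee z$, $\neg x\vee\neg y\vee\neg z$, and $y\vee z$, drawn from left to right. Express an assertion by a unit clause. The new formula is satisfiable exactly when the original one is. The clauses relating $R_j$ to $R_{j+1}$, with edges to their variables, can be drawn without crossings in a strip between the two rows.

Lay the rows one after another on a line, reversing every second row. Bend the strip between $R_j$ and $R_{j+1}$ into an arch, above the line for even $j$ and below it for odd $j$. The drawing still has no crossings. The variables of each clause are within distance $O(N)$, and each variable has at most four edges on each side.

Replace each variable by eight consecutive positions. For each two neighbors $i,i+1$ in such a block, add a lower and an upper demand $(i,i+1,1)$. These force the marks in the block to alternate. We read the variable as true when its first position is up. Split the block into four consecutive pairs, and on each side assign the edges of the variable to distinct pairs in their left-to-right order. Attach an upper edge to the position of its pair that is up exactly when the literal is true. Attach a lower edge to the position that is down exactly when the literal is true.

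A lower clause is now a set $C$ of positions, at least one of which must be down. These sets are pairwise disjoint and do not cross. Put $\theta_C=\max C-\min C+1$. Set $d_i=\theta_C$ for $i\in C$, and $d_i=1$ for positions in no lower clause. A position in $[\min C,\max C]\setminus C$ lies either in no lower clause or in one nested strictly inside this interval, so its depth is less than $\theta_C$. The lower demand $(\min C,\max C,\theta_C)$ therefore expresses exactly the clause. Upper clauses are treated in the same way, using the heights.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Membership in NP is clear. Given an instance from Lemma~\ref{lem:updown}, choose $D=O(N)$ with $D\ge3$ and $D\ge3(q-p)$ for every demand. We create three kinds of orders. Stamps and prices can be shifted afterwards to make them positive.
\begin{itemize}
\item For each position $i$ there are three traded orders of price $0$: a unit bid $b_i$ stamped $3i-1-D$, an ask $a_i$ of quantity $2$ stamped $3i$, and a unit bid $b_i'$ stamped $3i+2$. The trade book lists $(b_i,a_i,1)$ and then $(b_i',a_i,1)$, for $i=1,\dots,L$.
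\item For each slot $u\in[3,3L+1]$ there are two idle unit orders, the \emph{guards} of $u$. They are stamped $u-1-D$, and their deletions are stamped $u+1$. One is a bid, of price $-d_i-1$ if $u=3i$ and of price $-1$ otherwise. The other is an ask, of price $h_i+1$ if $u=3i+1$ and of price $1$ otherwise.
\item For each demand $(p,q,\theta)$ there is an idle unit order, its \emph{probe}. For a lower demand, it is an ask of price $-\theta$ stamped $3q-D$, with a deletion stamped $3p$. For an upper demand, it is a bid of price $\theta$ stamped $3q+1-D$, with a deletion stamped $3p+1$.
\end{itemize}

{\bf From a solution to a schedule.} Put $b_i$ in slot $3i-1$ and $b_i'$ in slot $3i+2$. Put $a_i$ in slot $3i$ if $i$ is down, and in slot $3i+2$ if $i$ is up. For each demand, choose a position $i$ that meets it. Put its probe and the probe's deletion in slot $3i$ for a lower demand, and in slot $3i+1$ for an upper demand.

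In slot $u$, first delete the guards of $u-1$. Then submit the traded orders of the slot, following the order $b_1,a_1,b_1',b_2,\dots$. Then submit each probe of the slot, immediately followed by its deletion. Finally submit the guards of $u+1$. All windows are respected. A lower probe in slot $3i$ finds only the guard bid of price $-d_i-1<-\theta$ on the opposite side. An upper probe in slot $3i+1$ finds only the guard ask of price $h_i+1>\theta$. So neither probes nor guards trade, and the output is $M$.

{\bf From a schedule to a solution.} Given a valid schedule, mark $i$ down exactly when $a_i$ has slot $3i$. The guards of $u$ are resident at every moment of slot $u$.

The probe of a lower demand is resident at a moment of some slot $u\in[3p,3q]$. It is not tradable with the guard bid, so $u=3i$ with $d_i\ge\theta$. The bid $b_i$ has arrived, and it cannot be resident together with the probe. So it has traded with $a_i$, and $i$ is down.

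Similarly, the probe of an upper demand is resident at a moment of a slot $3i+1$ with $i\in[p,q]$ and $h_i\ge\theta$. If $i$ were down, then $a_i$ would be resident too, because $b_i'$ has not arrived. Since $a_i$ is tradable with the probe, $i$ is up.

Thus the skew is at most $D=O(N)$ exactly when the formula is satisfiable. The skew is an integer or $\infty$, so an approximation with $\varepsilon=1/(D+1)$ decides this question as well.
\end{proof}

\section{Unordered trade books}\label{sec:unordered}

An auditor who collects confirmations from the traders learns which transactions took place, but not their order. An {\bf unordered explanation} is a sequencing whose output equals $M$ as a set. The {\bf unordered skew} is the least skew of such a sequencing.

\begin{theorem}\label{thm:unordered}
For every fixed $0<\delta<1/2$, it is NP-hard to approximate the unordered skew within a factor $n^{1/2-\delta}$. This holds even without delete instructions and with all quantities at most $2$.
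\end{theorem}

We use chains of trades as tokens that move along the price axis and cannot pass each other. A {\bf token} is a list of {\bf entries}, each a price and a stamp. Prices strictly increase along the list. Stamps do not decrease, and they take exactly the values $0,\dots,Q-1$.

Replace each entry by a bid, an ask, a bid, and an ask, in this order, all with the price and stamp of the entry. The resulting sequence is the {\bf chain} of the token. Its first and last orders have quantity $1$, and the others have quantity $2$. The set $M$ has a transaction of quantity $1$ between every two consecutive orders of each chain. Note that consecutive orders are tradable.

A {\bf configuration} selects one entry of each token. It {\bf respects} a linear order $\prec$ on the tokens if the selected prices do not decrease along $\prec$. It respects $\prec$ {\bf strictly} if they increase.

\begin{lemma}\label{lem:tokens-sound}
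Suppose the unordered skew is at most $S\le Q-2$. Then there is a linear order $\prec$ on the tokens such that, for every $g\in[S,Q-2]$, some configuration with all stamps in $[g-S,g]$ respects $\prec$.
\end{lemma}

\begin{proof}
Give the explanation slots in the windows $[t(i),t(i)+S]$, and consider the run up to the end of slot $Q-2$. The last order of a chain does not arrive in this period.

At any point, even between two transactions of one instruction, take a maximal block of consecutive executed transactions in a chain. The one executed earliest was between two untouched orders, and it exhausted one of them. That order has quantity $1$, so it is the first order of the chain. Hence the executed transactions of each chain always form a prefix. When the prefix is nonempty, call its last order the \emph{front} of the chain. Between instructions, the front has one unit left and is resident.

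A transaction is executed when the later of its orders arrives. At the end of a slot $g\ge S$, all orders stamped at most $g-S$ have arrived, and none stamped above $g$ has. So each chain has a front, with a stamp in $[g-S,g]$.

List the resident bids from lowest to highest rank, followed by the resident asks from highest to lowest rank. Prices do not decrease along this list. It remains to show that, from the end of slot $S$ on, the fronts appear in it in a fixed order $\prec$.

An instruction that trades changes only the front of its own chain. Its first transaction is with the old front, which was therefore top-ranked on its side. The new front is either the last resident order it trades with or the incoming order itself. In the first case, the new front is top-ranked on its side. In the second case it is too, because it was tradable with a resident order, and no resident order on its own side was. So both before and after the instruction, the front of this chain follows all other fronts that are bids and precedes all other fronts that are asks. The other fronts keep their relative order.
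\end{proof}

\begin{lemma}\label{lem:tokens-complete}
Let $C_1,\dots,C_R$ be configurations that strictly respect a linear order $\prec$, such that each token moves to a later entry from each configuration to the next. Let $C_0$ and $C_{R+1}$ select the first and the last entries. Then there is an unordered explanation consisting of rounds $1,\dots,R+1$, where round $i$ uses only orders of the entries from $C_{i-1}$ to $C_i$, inclusive.
\end{lemma}

\begin{proof}
A round $i\le R$ makes two passes. The first goes through the tokens in decreasing order, and submits each chain up to the first ask of its entry in $C_i$. The second goes through them in increasing order, and submits the next bid of each chain, which has the same price. Round $R+1$ finishes the chains in decreasing order.

While a token moves, each smaller token either has not started or has one resident order, a bid priced below all the orders being submitted. Each larger token either has finished or has one resident order, an ask priced above them all. So the first order of a chain rests, and every later order trades one unit with its predecessor and with nothing else.
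\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unordered}]
We reduce from Feedback Arc Set, which is NP-complete~\cite{Karp72}. The input is a loopless digraph with $\nu$ vertices and $\mu\ge1$ arcs, and an integer $0\le\lambda\le\mu$. The question is whether some linear order of the vertices has at most $\lambda$ backward arcs. We place many copies of the vertex set side by side on the price axis. A backward arc makes its copy wider, and the extra widths add up to a large delay.

{\bf Construction.} Number the arcs modulo $\mu$. Let $H\ge2\mu+3$ be a parameter, and put $J=\mu H$ and $Q=(\mu+1)H$. The tokens are the separators $s_0,\dots,s_J$ and a token $v_j$ for each vertex $v$ and each copy $0\le j<J$. The stamp $g$ belongs to \emph{epoch} $e=\lfloor g/H\rfloor$. In an epoch $e\ge1$, copy $j$ \emph{tests} arc $e+j$.

Prices are quadruples $(e,\rho,c,\sigma)$ in lexicographic order, and are finally replaced by their ranks. In the entries with stamp $g$, the first coordinate is the epoch of $g$, and
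\[
\rho=\begin{cases}
g+2jH&\text{for $s_j$, if $e=0$,}\\
g+(2j+1)H&\text{for $v_j$, if $e=0$,}\\
g+j+\lfloor j\lambda/\mu\rfloor&\text{for $s_j$ and $v_j$, if $e\ge1$.}
\end{cases}
\]
A separator has one entry with stamp $g$, with $(c,\sigma)=(0,0)$. If $e\ge1$, the tail and the head of the arc tested by a copy also have one entry each, with $(c,\sigma)=(1,0)$ and $(2,0)$, respectively. Every other token has an entry for each $(c,\sigma)\in\{0,1,2\}\times\{1,\dots,\nu\}$. The log has $n=O(\mu^2\nu^2H^2)$ instructions.

{\bf Case: every order has more than $\lambda$ backward arcs.} We show that the unordered skew exceeds $H-2$. Suppose it does not. Apply Lemma~\ref{lem:tokens-sound} with $S=H-2$ and $g=eH+H-2$. We obtain an order $\prec$ and, for each epoch, a configuration within that epoch that respects $\prec$. Epoch $0$ shows that $s_j\prec v_j\prec s_{j+1}$ for all $v$ and $j$.

In an epoch $e\ge1$, read the values of $c$ at $s_j$, at the two ends of the tested arc, and at $s_{j+1}$, in the order $\prec$. They are $0,1,2,0$ if the arc is forward in copy $j$, and $0,2,1,0$ if it is backward. Each decrease of $c$ forces an increase of $\rho$. So $\rho(s_{j+1})-\rho(s_j)$ is at least $1$, and it is at least $2$ for a backward arc. Each copy tests every arc once. The sum of $\rho(s_J)-\rho(s_0)$ over the epochs $1,\dots,\mu$ is therefore at least $J(\mu+\lambda+1)$.

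By the definition of $\rho$, however, each term is less than $H+J+J\lambda/\mu$. So the sum is less than $\mu H+J(\mu+\lambda)=J(\mu+\lambda+1)$, a contradiction.

{\bf Case: some order has at most $\lambda$ backward arcs.} We show that the unordered skew is at most $4\mu+5$. Let $\prec$ list $s_0$, copy $0$, $s_1$, copy $1$, and so on, with each copy in the given order. Fix a set $\Phi$ of exactly $\lambda$ arcs that contains the backward arcs. We define a configuration for each epoch $e$ and each $g$ with
\[
eH+\mu+1\le g\le(e+1)H-\mu-2.
\]

For $e=0$, select entries with stamp $g$ and $c=0$, where $v_j$ uses the rank of $v$ as $\sigma$.

For $e\ge1$, let $B_j$ be the number of copies before $j$ that test an arc of $\Phi$, and put $\rho_j=g+j+B_j$. Place $s_j$ and the head of the arc tested by copy $j$ at $\rho=\rho_j$. Place the tail at $\rho_j$ if the arc is forward, and at $\rho_j+1$ if it is backward. Every other token $v_j$ takes $\rho$ and $c$ from the last of these three tokens that precedes it, and uses the rank of $v$ as $\sigma$. Both $B_j$ and $\lfloor j\lambda/\mu\rfloor$ lie between $\lfloor j/\mu\rfloor\lambda$ and $\lfloor j/\mu\rfloor\lambda+\lambda$. So these entries have stamps within $\mu+1$ of $g$, and in particular they exist in epoch $e$.

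All these configurations strictly respect $\prec$, since $\rho_{j+1}\ge\rho_j+1$, with $\rho_{j+1}=\rho_j+2$ after a backward arc. Every token advances as $g$ increases. Let $g_1<\dots<g_R$ be the values used, and put $g_0=0$ and $g_{R+1}=Q-1$. Consecutive values differ by at most $2\mu+3$. Round $i$ of Lemma~\ref{lem:tokens-complete} uses only stamps in $[g_{i-1}-\mu-1,\;g_i+\mu+1]$. The skew is therefore at most $4\mu+5$.

{\bf The gap.} Take $H=\lceil(A\mu^2\nu)^{1/(2\delta)}\rceil$ for a sufficiently large constant $A$. The reduction takes polynomial time. Since $n^{1/2-\delta}=O(\mu\nu H^{1-2\delta})$, we have $(4\mu+5)\,n^{1/2-\delta}<H-2$. An approximation within $n^{1/2-\delta}$ thus separates the two cases.
\end{proof}

In Lemma~\ref{lem:tokens-complete}, the incoming order of each transaction is the later one in its chain. So the theorem holds even if every transaction is required to have a specified incoming order.

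\section{Application: checker}\label{sec:checker}

\subsection{Algorithm for checker}

Suppose the regulator accepts that clock errors and legitimate delays can invert two instructions stamped up to $\Delta$ ticks apart. If $\Delta$ is small, the checker runs Theorem~\ref{thm:exact} with $D=\Delta$. The case $\Delta=0$ already covers correct but coarse clocks, with any number of ties, in $O(n\log n)$ time.

If $\Delta$ is large, the checker runs Theorem~\ref{thm:approx}, and accepts when it obtains an explanation of skew at most $(1+\varepsilon)\Delta$. A rejection proves that the exchange broke a matching rule or that the tolerance $\Delta$ was exceeded. An acceptance comes with an explicit sequence, which can be passed to the verified checker of~\cite{GS22,GS24}. Acceptance therefore requires no trust in an implementation of our algorithm.

\subsection{Other instruction types}

Market orders can be given extreme prices, as in~\cite{GS22}. An immediate-or-cancel order $x$ is an order that must be followed directly by a deletion with the same stamp. To enforce this, discard the trade edges in which $x$ is one of the $y_i$, and those labeled $x$ that end before $\last(x)$. The construction in Theorem~\ref{thm:path} can then delete $x$ at once, and Lemma~\ref{lem:canonical} never separates such a pair.

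An update that loses its queue position can be written as a deletion and a new order. Our sequencings may separate these two instructions. A rejection thus remains conclusive, but an acceptance does not certify that updates were atomic. Updates that keep their queue position, stop-loss triggers, and iceberg orders are outside our model.

\section{Conclusions}\label{sec:conclusions}

For buy, sell, and delete instructions, an exchange can be audited without knowing the sequence in which they were processed. An ordered list of trades is enough to determine, to any fixed relative accuracy and in near-linear time, the least overtaking that explains the log. Without that order, even a rough estimate is NP-hard. This gives regulators a mathematical reason to require that trades be numbered.

Three questions remain open. Does the approximation scheme extend to atomic updates and iceberg orders? Can one efficiently find the fewest instructions whose stamps must be disregarded to bring the skew below a given tolerance? Can Theorem~\ref{thm:path} be added to the Coq development of~\cite{GS22}, so that rejections are certified as well?

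\end{document}
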